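# Convex structures for which the mapping problem $\Delta X=Y$, $\Delta^*Z=W$ decouples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class $\mathbb S$ of real or complex $n\times m$ matrices *decouples* if, for all data with $X^*W=Y^*Z$, the equations $\Delta X=Y$ and $\Delta^*Z=W$ have a common solution in $\mathbb S$ as soon as each has a solution in $\mathbb S$. We determine all decoupling convex classes that are relatively open or closed. Up to a map $\Delta\mapsto A\Delta B+C$ with $A,B$ invertible, they are block upper triangular, with free entries above the diagonal blocks. A diagonal block with at least two rows and two columns ranges over the solutions of a strict bounded real inequality in the relatively open case, and over the contractions in the closed case. This gives converses to the projection lemma and to Parrott's theorem. For open convex classes we also settle the case of vector data. For $n,m\ge2$, it follows that weighted spectral norms are the only norms for which the two-sided minimal norm always equals the larger one-sided minimal norm.

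## 1. Introduction

**Problem 1 (Decoupling problem).** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. For $X\in\mathbb F^{m,p}$, $Y\in\mathbb F^{n,p}$, $Z\in\mathbb F^{n,q}$ and $W\in\mathbb F^{m,q}$, consider
$$\Delta X=Y,\qquad \Delta^*Z=W.\tag{1}$$
We say that $\mathbb S\subseteq\mathbb F^{n,m}$ *decouples* if the following holds for all $p,q$ and all data with $X^*W=Y^*Z$: when each equation in (1) has a solution in $\mathbb S$, the two have a common solution in $\mathbb S$.

- *Characterization*: Which convex classes decouple?
- *Vector data*: What changes if the property is required only for $p=q=1$?
- *Minimal norm*: For which norms is the minimal norm of a solution of (1) always the larger of the two one-sided minimal norms?

The condition $X^*W=Y^*Z$ is necessary for (1). For a decoupling class, existence therefore reduces to two standard mapping problems, of the kind studied in [1, 8].

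The question is suggested by the work of Baghel and Sharma [2]. They solve (1) for vectors and $\Delta=[\Delta_1~\Delta_2]$, with $\Delta_1$ structured and $\Delta_2$ free. Their existence criteria consist of $x^*w=y^*z$ and a one-sided condition on $\Delta_1$. The free block accounts for this whenever it acts on a nonzero part of $x$. Without it the picture changes. A Hermitian solution with $x=z$ requires $y=w$, and for square dissipative matrices [2, Section 5] assumes that $X$ and $Z$ have the same range and that a kernel inclusion holds.

Two classical results provide decoupling classes. One is the completion theorem for contractions of Parrott [11] and Davis, Kahan and Weinberger [4]. The other is the projection lemma for strict linear matrix inequalities [5, 13]. A non-strict projection lemma, with an additional coupling condition, is given in [10], and sectorial extensions of dual pairs are studied in [9]. These works start from a given structure. Rigidity results for the matrix ball such as [7] assume a large symmetry group. We are not aware of an earlier result that recovers the structure from the solvability of (1).

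We show that, among relatively open or closed convex classes, the two classical results and block triangular elimination account for all decoupling. We assume no smoothness or symmetry, and the size $n\times m$ is fixed.

Section 2 collects the tools. Section 3 states the classification and proves that the listed classes decouple. Section 4 treats open classes without rank-one lines. Section 5 completes the classification and treats vector data for open classes. Section 6 applies the results to norms, cones and numerical ranges.

**Notation.** All classes are nonempty. Convexity and relative openness refer to the real affine structure. The spectral norm is $\|\cdot\|$, and $\|x\|_M=(x^*Mx)^{1/2}$ for $M\succ0$. We put $\mathcal P_X=I-XX^\dagger$ and $\langle F,\Delta\rangle=\operatorname{Re}\operatorname{trace}(F^*\Delta)$. The sets $\mathbb Sx$, $\mathbb S^*$ and $\mathbb S^{-1}$ are formed elementwise. A class is *equivalent* to $\mathbb S$ if it equals $A\mathbb SB+C$ with $A,B$ invertible. A *rank-one line* is a set $\Delta+\mathbb Fab^*$ with $a,b\ne0$. As in [2], $\Delta$ is *dissipative* if $\Delta+\Delta^*\succeq0$.

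## 2. Preliminaries

We say that $\mathbb S$ decouples *at* $(X,Z)$ if, for all $\Delta_1,\Delta_2\in\mathbb S$ with $Z^*\Delta_1X=Z^*\Delta_2X$, there is $\Delta\in\mathbb S$ with
$$\Delta X=\Delta_1X,\qquad Z^*\Delta=Z^*\Delta_2.\tag{2}$$
This depends only on the ranges of $X$ and $Z$. A class decouples exactly when it decouples at every pair. The unstructured solutions of (2) are
$$\Delta_0+\mathcal P_Z\Theta\mathcal P_X,\qquad \Delta_0=\Delta_1XX^\dagger+\Delta_2\mathcal P_X,\quad\Theta\in\mathbb F^{n,m}.\tag{3}$$

**Lemma 1.** *If $\mathbb S$ decouples, then so do:*

1. *$\mathbb S^*$, every equivalent class, and $\mathbb S^{-1}$ when all members of $\mathbb S$ are invertible;*
2. *every nonempty slice $\{D: ADB^*\in\mathbb S\}$, where $A,B$ have full column rank;*
3. *the relative interior of $\mathbb S$, when $\mathbb S$ is convex.*

*Proof.* Part 1 follows by rewriting (1). For instance, $\Gamma=\Delta^{-1}$ turns (1) into $\Gamma Y=X$, $\Gamma^*W=Z$, with the same consistency condition.

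For part 2, an equivalence reduces the slice to $\{D:\operatorname{diag}(D,0)\in\mathbb S\}$. Now use decoupling at $(\operatorname{diag}(X,I),\operatorname{diag}(Z,I))$.

For part 3, let $\Delta_1,\Delta_2$ be relative interior points with $Z^*\Delta_1X=Z^*\Delta_2X$. For small $\varepsilon>0$, solve (2) by some $\Delta'\in\mathbb S$ with $\Delta_2+\varepsilon(\Delta_2-\Delta_1)$ in place of $\Delta_2$. Then $(\Delta'+\varepsilon\Delta_1)/(1+\varepsilon)$ solves (2) and lies in the relative interior. ∎

Let $\mathcal C(\mathbb S)$ be the cone of real affine functions $f=\langle F,\cdot\rangle+c$ that are nonnegative on $\mathbb S$. We call $F$ the *gradient* of $f$, and $\operatorname{rank}F$ the *rank* of $f$.

A relatively open convex class is determined by $\mathcal C(\mathbb S)$. For such a class and a real subspace $\mathcal A$, three conditions are equivalent: $\mathbb S+\mathcal A=\mathbb S$; the closure $\overline{\mathbb S}$ contains a translate of $\mathcal A$; all gradients from $\mathcal C(\mathbb S)$ are orthogonal to $\mathcal A$.

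**Lemma 2.** *A relatively open convex class $\mathbb S$ decouples at $(X,Z)$ if and only if every $f\in\mathcal C(\mathbb S)$ with gradient of the form $UX^*+ZV^*$ is a sum of two members of $\mathcal C(\mathbb S)$ with gradients of the forms $U'X^*$ and $ZV'^*$.*

*Proof.* Put $\mathcal A=\{D:DX=0\}$ and $\mathcal B=\{D:Z^*D=0\}$, so that $\mathcal A^\perp=\{UX^*\}$ and $\mathcal B^\perp=\{ZV^*\}$. By (3), decoupling at $(X,Z)$ means that
$$(\mathbb S+\mathcal A)\cap(\mathbb S+\mathcal B)=\mathbb S+(\mathcal A\cap\mathcal B).$$
Both sides are relatively open and convex. The cone of the right side consists of the members of $\mathcal C(\mathbb S)$ with gradient in $\mathcal A^\perp+\mathcal B^\perp$.

If two relatively open convex sets meet, the cone of their intersection is the sum of their cones [12, Corollary 16.4.1]. Hence the cone of the left side is $\mathcal C(\mathbb S+\mathcal A)+\mathcal C(\mathbb S+\mathcal B)$. Comparing the two cones proves the lemma. ∎

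We call such a decomposition a *splitting* of $f$ at $(X,Z)$.

**Lemma 3.** *Let $\mathbb S$ be a relatively open convex class that decouples.*

1. *Every member of $\mathcal C(\mathbb S)$ is a sum of members of rank at most one.*
2. *If $\mathbb S$ is open, then $\Delta\in\mathbb S$ if and only if $\Delta x\in\mathbb Sx$ for all $x$.*
3. *If $0\in\mathbb S$ and $0\neq y\in\mathbb Sx$, then $yv^*\in\mathbb S$ for some $v$ with $v^*x=1$.*

*Proof.* For part 1, write a gradient of rank $k\ge2$ as $ux^*+ZV^*$, where $Z$ has $k-1$ columns. Split at $(x,Z)$ and use induction.

For part 2, let $\Delta\notin\mathbb S$. Some nonzero $f\in\mathcal C(\mathbb S)$ has $f(\Delta)\le0$, and by part 1 we may take its gradient to be $zx^*$. Since $f$ is positive on $\mathbb S$ and depends only on $\Delta x$, we get $\Delta x\notin\mathbb Sx$.

For part 3, apply (2) with $X=x$, $\Delta_1x=y$, $\Delta_2=0$, and the columns of $Z$ spanning $y^\perp$. ∎

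**Lemma 4 (Jordan and von Neumann [6]).** *Suppose that $\psi:\mathbb F^n\to[0,\infty)$ satisfies $\psi(\lambda b)=|\lambda|^2\psi(b)$ and $\psi(a+b)+\psi(a-b)=2\psi(a)+2\psi(b)$. Then $\psi(b)=b^*Rb$ for some $R\succeq0$.*

*Proof.* The polarization $\beta(a,b)=\frac14(\psi(a+b)-\psi(a-b))$ is biadditive by the parallelogram law. The bound $|\beta(a,b)|\le\frac12(\psi(a)+\psi(b))$ makes it real bilinear. Invariance of $\psi$ under unimodular scalars makes the form Hermitian. ∎

### 2.1. Mapping results

**Theorem 1 (Projection lemma [5, 13]).** *Let $\Psi=\Psi^*$. There is $\Theta$ with $\Psi+P^*\Theta T+T^*\Theta^*P\succ0$ if and only if $\Psi$ is positive definite on $\ker P$ and on $\ker T$.*

**Theorem 2 ([4, 11]).** *If $\begin{bmatrix}A\\ C\end{bmatrix}$ and $[A~~B]$ are contractions, then $\begin{bmatrix}A&B\\ C&D\end{bmatrix}$ is a contraction for some $D$.*

In bases adapted to the ranges of $X$ and $Z$, Theorem 2 says that the class of contractions decouples.

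## 3. The decoupling classes

For $0\le r\le\min(n,m)$, partition $\Delta\in\mathbb F^{n,m}$ so that $\Delta_{11}$ is $r\times r$, and define
$$\mathbb B_r(n,m)=\left\{\Delta:\begin{bmatrix}\Delta_{11}+\Delta_{11}^*&\Delta_{12}&\Delta_{21}^*\\ \Delta_{12}^*&I&\Delta_{22}^*\\ \Delta_{21}&\Delta_{22}&I\end{bmatrix}\succ0\right\}.\tag{4}$$
Up to signs, this is the inequality of the bounded real lemma for a system with $r$ states and identity storage matrix. The class $\mathbb B_0(n,m)$ is the open unit ball of the spectral norm. The class $\mathbb B_n(n,n)$ consists of the strictly dissipative matrices.

For classes $\mathbb S_j\subseteq\mathbb F^{n_j,m_j}$ with $n_j+m_j\ge1$, the *triangular sum* $\mathbb S_1\triangleleft\dots\triangleleft\mathbb S_k$ is the class of block upper triangular matrices whose $j$th diagonal block lies in $\mathbb S_j$. The blocks above the diagonal are arbitrary. We allow $n_j=0$ or $m_j=0$, so the matrices $[\Delta_1~\Delta_2]$ of [2] form a triangular sum with $n_2=0$. We call $\mathbb S_j$ *thin* if $\min(n_j,m_j)\le1$.

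**Theorem 3.** *Let $\mathbb S\subseteq\mathbb F^{n,m}$ be convex.*

1. *If $\mathbb S$ is relatively open, then it decouples if and only if it is equivalent to a triangular sum in which each summand is a thin relatively open convex class or some $\mathbb B_{r_j}(n_j,m_j)$.*
2. *If $\mathbb S$ is closed, then it decouples if and only if it is equivalent to a triangular sum in which each summand is a thin closed convex class or the class of all $n_j\times m_j$ contractions.*

Sufficiency follows from Theorem 2 and the next lemma. Necessity is proved in Section 5.

**Lemma 5.** *Every thin class decouples, and so does every class*
$$\{\Delta:\ \Psi+P^*\Delta T+T^*\Delta^*P\succ0\},\qquad\Psi=\Psi^*,\tag{5}$$
*in particular $\mathbb B_r(n,m)$. A triangular sum decouples if and only if its summands do.*

*Proof.* If $m\le1$, then (2) is solved by $\Delta_1$ when $X\ne0$ and by $\Delta_2$ when $X=0$. The case $n\le1$ follows by taking adjoints.

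Write $\Psi(\Delta)$ for the matrix in (5) and substitute (3). By Theorem 1, it suffices that $\Psi(\Delta_0)$ be positive definite on $\ker(\mathcal P_XT)$ and on $\ker(\mathcal P_ZP)$. On these subspaces its quadratic form agrees with that of $\Psi(\Delta_1)$ and $\Psi(\Delta_2)$, respectively. The class (4) arises from
$$\Psi=\operatorname{diag}(0,I,I),\qquad T=\begin{bmatrix}I&0&0\\0&I&0\end{bmatrix},\qquad P=\begin{bmatrix}I&0&0\\0&0&I\end{bmatrix}.$$

The summands of a triangular sum are slices of a translate, so they inherit decoupling. For the converse it suffices to take $k=2$. Multiplication on either side by a matrix $\begin{bmatrix}I&G\\0&I\end{bmatrix}$ preserves the sum. Every subspace can be mapped by such a matrix onto a direct sum of subspaces of the two coordinate blocks. Doing this for $\operatorname{range}X$ and $\ker Z^*$, we may assume that $X=\operatorname{diag}(X_1,X_2)$ and $Z=\operatorname{diag}(Z_1,Z_2)$.

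Then (2) separates into four independent problems, one for each block. They are posed in $\mathbb S_1$, $\mathbb S_2$, $\{0\}$ and a full matrix space, all of which decouple. ∎

**Remark 1.** Convexity cannot be dropped from Theorem 3. The unitary group decouples, because the hypotheses of Problem 1 then say that $[X~W]$ and $[Y~Z]$ have the same Gram matrix.

## 4. Open classes without rank-one lines

We call a class *quadratic* if it has the form
$$\{\Delta:\ Q+N^*\Delta+\Delta^*N-\Delta^*R\Delta\succ0\},\quad Q=Q^*,\quad R\succeq0,\quad\ker R\cap\ker N^*=\{0\}.\tag{6}$$

**Lemma 6.** *A class equivalent to a quadratic class is quadratic. The class (6) is equivalent to $\mathbb B_r(n,m)$ with $r=\dim\ker R$.*

*Proof.* The first statement follows by substitution. For the second, make $R=\operatorname{diag}(0_r,I)$ by a left multiplication, and split $N$ into row blocks $N_1,N_2$ accordingly. Completing the square in the last $n-r$ rows of $\Delta$ makes $N_2=0$. The kernel condition gives $\operatorname{rank}N_1=r$, so a right multiplication makes $N_1=[I_r~0]$.

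Translations of $\Delta_{11}$ and $\Delta_{12}$ now remove $Q_{11}$ and $Q_{12}$. The class is nonempty, so $Q_{22}\succ0$, and we scale it to $I$. What remains is the Schur complement of the last diagonal block in (4). ∎

### 4.1. The $2\times2$ case

We first find a dissipative cone that supports the class. We then invert the class at the point of contact.

**Lemma 7.** *Let $\mathbb S\subseteq\mathbb F^{2,2}$ be an open convex decoupling class with no rank-one line. After an equivalence, $0\in\overline{\mathbb S}$ and $\Delta+\Delta^*\succ0$ for all $\Delta\in\mathbb S$.*

*Proof.* The gradients from $\mathcal C(\mathbb S)$ form a convex cone. If all had rank at most one, they would share a left factor or a right factor, and $\mathbb S$ would contain a rank-one line. So this cone contains an invertible matrix, and therefore an invertible $F_0$ in its relative interior. For such $F_0$, the function $\langle F_0,\cdot\rangle$ attains its minimum on $\overline{\mathbb S}$ [12, Theorem 23.4 and Corollary 23.5.3]. Translate a minimizer to $0$, and put
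$$\mathcal N=\{F:\langle F,\Delta\rangle\ge0\text{ for all }\Delta\in\mathbb S\}.$$
This closed convex cone contains $F_0$. It is pointed because $\mathbb S$ is open. Since $0\in\overline{\mathbb S}$, both parts of a splitting of a member of $\mathcal N$ have constant term zero. Thus $\mathcal N$, and each of its faces, is closed under splitting.

Let $\mathcal F$ be a face of $\mathcal N$ of least dimension that contains an invertible matrix, and let $\mathcal L=\mathcal F-\mathcal F$. The relative boundary of $\mathcal F$ consists of singular matrices. After an equivalence, $I$ lies in the relative interior of $\mathcal F$.

Every $H\in\mathcal L$ can be written as $\alpha I+E$, with $\alpha$ real and $E$ in the relative boundary of $\mathcal F$. Moreover, $H\in\mathcal F$ exactly when $\alpha\ge0$. If $E\ne0$, then $-E\notin\mathcal F$. The same decomposition of $-E$ shows that $\alpha'I-E$ is singular for some $\alpha'>0$, so $E$ has eigenvalues $0$ and $\alpha'$. Consequently:

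- every $H\in\mathcal L$ is a real multiple of $I$ or has two distinct real eigenvalues;
- $\mathcal F$ consists of the members of $\mathcal L$ with nonnegative eigenvalues.

Also, splitting $I=xx^\dagger+zz^\dagger$ with $0\neq z\perp x$ shows that, for each $x\ne0$, the face $\mathcal F$ contains a nonzero matrix $ux^*$.

We now symmetrize $\mathcal L$, as is done for $2\times2$ strongly hyperbolic systems [14]. After a similarity, $\mathcal L$ contains $\operatorname{diag}(1,0)$, and hence all real diagonal matrices. Traces and determinants are real on $\mathcal L$. Applying this to $H+t\operatorname{diag}(1,0)$ shows that each $H\in\mathcal L$ has a real diagonal. Its off-diagonal part therefore lies in $\mathcal L$, and is either zero or satisfies $H_{12}H_{21}>0$. It follows that $H_{21}$ is a real linear function of $H_{12}$.

For $x^*=(1,\xi)$, a nonzero $ux^*\in\mathcal L$ has $u_1$ real and nonzero, so $H_{12}$ takes every value in $\mathbb F$. Write $H_{21}=\kappa\overline{H_{12}}+\kappa'H_{12}$, with $\kappa'=0$ if $\mathbb F=\mathbb R$. Positivity of $H_{12}H_{21}$ forces $\kappa'=0$ and $\kappa>0$. A diagonal similarity makes $\kappa=1$.

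Now $\mathcal L$ is the space of Hermitian matrices and $\mathcal F$ is the semidefinite cone. Thus $\operatorname{Re}b^*\Delta b\ge0$ on $\mathbb S$ for all $b$. For $b\ne0$ the inequality is strict, because $\mathbb S$ is open. ∎

**Lemma 8.** *Let $\mathbb S\subseteq\mathbb F^{2,2}$ be an open convex decoupling class of strictly dissipative matrices, with $0\in\overline{\mathbb S}$. Then*
$$\mathbb S=\{\Delta:\tfrac12(\Delta+\Delta^*)\succ\Delta^*R\Delta\}\quad\text{for some }R\succeq0 .$$

*Proof.* The class $\mathbb T=\mathbb S^{-1}$ is open, consists of strictly dissipative matrices, and decouples by Lemma 1. Since $\varepsilon\mathbb S\subseteq\mathbb S$ for $0<\varepsilon\le1$, the class $\mathbb T$ is stable under multiplication by real numbers that are at least $1$.

For $b\neq0$ put $\Sigma_b=\{b^*\Gamma b:\Gamma\in\mathbb T\}$. The set of pairs $(b,s)$ with $b\ne0$ and $s\in\Sigma_b$ is open, and $\operatorname{Re}s>0$ on it.

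*Step 1. If $s\in\Sigma_b$, then $bb^*/s\in\overline{\mathbb S}$.*

By scaling and a unitary similarity, take $b=e_1$. Let $s=e_1^*\Gamma e_1$ with $\Gamma\in\mathbb T$, and put $x=\Gamma e_1=(s,\xi)^T$. Apply (2) at $(x,e_2)$ to $\Delta_1=\Gamma^{-1}$ and $\Delta_2=\varepsilon\Gamma^{-1}$. We obtain $\Delta_\varepsilon\in\mathbb S$ whose second row is $O(\varepsilon)$ and whose first row $(p,q)$ satisfies $ps+q\xi=1$. Dissipativity gives
$$|q+O(\varepsilon)|^2\le O(\varepsilon)\,|p|\le O(\varepsilon)(1+|q|).$$
Hence $q\to0$ and $p\to1/s$ as $\varepsilon\to0$.

*Step 2. We have $v\in\mathbb Tb$ if and only if $b^*v\in\Sigma_b$.*

Suppose that $b^*v\in\Sigma_b$. Then $a^*v\in\Sigma_a$ for all $a$ near $b$. By Step 1, the vector $a=(aa^*/a^*v)\,v$ lies in $\overline{\mathbb Sv}$. So $b$ is interior to the closure of the open convex set $\mathbb Sv$. This gives $b\in\mathbb Sv$, that is, $v\in\mathbb Tb$. The converse is immediate.

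Step 2 also applies to $\mathbb S^*$. Let $b_1,b_2$ be a basis, $s_j\in\Sigma_{b_j}$ and $t\in\mathbb F$. Define $v,w$ by $b_1^*v=s_1$, $w^*b_2=s_2$ and $b_2^*v=w^*b_1=t$. The equations $\Gamma b_1=v$ and $\Gamma^*b_2=w$ are consistent, and each is solvable in $\mathbb T$. So there is $\Gamma\in\mathbb T$ with
$$b_1^*\Gamma b_1=s_1,\qquad b_2^*\Gamma b_2=s_2,\qquad b_2^*\Gamma b_1=t.\tag{7}$$

*Step 3. If $\mathbb F=\mathbb C$, then $\Sigma_b+i\mathbb R=\Sigma_b$.*

Let $b_1=b$, fix $b_2,s_1,s_2$ and $\tau\in\mathbb R$, and take $t=i\tau/(2\varepsilon)$ in (7). Dissipativity gives $|b_1^*\Gamma b_2+\bar t|^2<4\operatorname{Re}s_1\operatorname{Re}s_2$. Therefore
$$(b_1+\varepsilon b_2)^*\Gamma(b_1+\varepsilon b_2)=s_1+i\tau+O(\varepsilon).$$
Step 1 and the limit $\varepsilon\to0$ yield $bb^*/(s_1+i\tau)\in\overline{\mathbb S}$.

Fix $v$ with $b^*v=1$. By Step 2, the open convex set $K=\{k\in\mathbb C:kb\in\mathbb Sv\}$ equals $\{1/s:s\in\Sigma_b\}$. The line $\mathbb Cb$ meets the open convex set $\mathbb Sv$, so $kb\in\overline{\mathbb Sv}$ implies $k\in\overline K$. Thus $1/(s_1+i\tau)\in\overline K$ for all $s_1$ in the open set $\Sigma_b$. These points are then interior to $\overline K$, so they lie in $K$.

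*Step 4. Conclusion.*

Step 3 and stability under scaling give $\Sigma_b=\{s\in\mathbb F:\operatorname{Re}s>\psi(b)\}$ for some $\psi(b)\ge0$. Over $\mathbb R$, scaling alone gives this. With $\psi(0)=0$, we have $\psi(\lambda b)=|\lambda|^2\psi(b)$.

For a basis $b_1,b_2$ and real $s_j>\psi(b_j)$, the matrix in (7) shows that $\psi(b_1+b_2)+\psi(b_1-b_2)\le2s_1+2s_2$. Hence
$$\psi(b_1+b_2)+\psi(b_1-b_2)\le2\psi(b_1)+2\psi(b_2).$$
The same inequality for the basis $b_1\pm b_2$ is the reverse inequality. For dependent vectors, equality follows from homogeneity. By Lemma 4, $\psi(b)=b^*Rb$ with $R\succeq0$.

Step 2 and Lemma 3(2) now give $\mathbb T=\{\Gamma:\frac12(\Gamma+\Gamma^*)\succ R\}$. Inverting proves the lemma. ∎

**Remark 2.** Step 3 is modelled on the construction of elations in the proof that generalized quadrangles embedded in projective space are classical [3]. No result of that theory is used.

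### 4.2. Matrices of arbitrary size

**Theorem 4.** *Let $n,m\ge2$, and let $\mathbb S\subseteq\mathbb F^{n,m}$ be an open convex decoupling class with no rank-one line. Then $\mathbb S$ is quadratic, and hence equivalent to some $\mathbb B_r(n,m)$.*

*Proof.* We begin with a computation. If a class (6) contains $0$, then $Q\succ0$. Put $C=Q^{-1}N^*$ and $M=R+C^*QC\succ0$. The class becomes
$$\{\Delta:\ \|\Delta x\|_M<\|x+C\Delta x\|_Q\ \text{ for all }x\ne0\}.\tag{8}$$
Membership means that $I+C\Delta$ is invertible and that $\Delta(I+C\Delta)^{-1}$ is a strict contraction from $\|\cdot\|_Q$ to $\|\cdot\|_M$. For $\Delta=ub^*/s$, this matrix is $ub^*/(s+b^*Cu)$. So $ub^*/s$ lies in (8) exactly when
$$|s+b^*Cu|>\|u\|_M\|b\|_{Q^{-1}}.\tag{9}$$
The value $s=0$ violates (9), because $M\succeq C^*QC$.

Now translate so that $0\in\mathbb S$, and define
$$E(u,b)=\{0\}\cup\{s\in\mathbb F\setminus\{0\}:\ ub^*/s\notin\mathbb S\}.$$
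By Lemmas 1 and 6–8, every $2\times2$ slice of $\mathbb S$ is quadratic. By (9), $E(u,b)$ is therefore a closed disc, or an interval if $\mathbb F=\mathbb R$. Denote its centre by $-\gamma(u,b)$ and its radius by $\rho(u,b)$.

When $u$ and $b$ are restricted to two-dimensional subspaces, $\gamma$ is sesquilinear and $\rho$ is a product of two inner product norms. Sesquilinearity can be tested on such subspaces, so $\gamma(u,b)=b^*Cu$ for a single matrix $C$. The same holds for the parallelogram law and for the identity $\rho(u,b)\rho(u_0,b_0)=\rho(u,b_0)\rho(u_0,b)$. By Lemma 4,
$$\rho(u,b)=\|u\|_M\|b\|_{Q^{-1}}\quad\text{for some } M\succ0,\ Q\succ0 .$$
Since $0\in E(u,b)$ for all $u,b$, we have $R:=M-C^*QC\succeq0$.

Let $x,y\neq0$. By Lemma 3(3), $y\in\mathbb Sx$ if and only if some $b$ with $b^*x=1$ has $1\notin E(y,b)$. For such $b$, this condition reads
$$|b^*(x+Cy)|>\|y\|_M\|b\|_{Q^{-1}}.$$
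The solutions $b$ of this inequality form an open set that is invariant under nonzero scalars. If the set is nonempty, it contains a vector with $b^*x=1$. Thus $y\in\mathbb Sx$ exactly when $\|y\|_M<\|x+Cy\|_Q$, and this also holds for $y=0$.

By Lemma 3(2), $\mathbb S$ equals (8). This is (6) with $N=C^*Q$, and the kernel condition follows from $M\succ0$. ∎

## 5. Solution to the decoupling problem

### 5.1. Relatively open classes

The next lemma shows that a linear constraint in one position forces a free entry in the opposite position.

**Lemma 9.** *Let $\mathbb S$ be a relatively open convex decoupling class with $0\in\mathbb S$. Suppose that $\operatorname{Re}z^*\Delta x=0$ on $\mathbb S$. If $a\in\mathbb Sx$ and $b\in\mathbb S^*z$ satisfy $z^*a=0$ and $x^*b=0$, then $\mathbb S+\mathbb Fab^*=\mathbb S$.*

*Proof.* We may assume that $a,b\ne0$. Lemma 3(3), applied to $\mathbb S$ and $\mathbb S^*$, gives $av^*\in\mathbb S$ and $ub^*\in\mathbb S$ with $x^*v=z^*u=1$. The matrices $[a~u]$ and $[v~b]$ have rank two. The slice
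$$\mathbb T=\{D\in\mathbb F^{2,2}:\ \tfrac12[a~u]\,D\,[v~b]^*\in\mathbb S\}$$
decouples and contains $0$ and $I$. Moreover, $\operatorname{Re}D_{21}=0$ on $\mathbb T$.

Apply Lemma 3(3) to $\mathbb T$, with both vectors equal to $(1,\varepsilon)^T$ for $\varepsilon\in\mathbb F$. We obtain $q=q(\varepsilon)$ such that
$$D_\varepsilon=\begin{bmatrix}1-\varepsilon q&q\\ \varepsilon-\varepsilon^2q&\varepsilon q\end{bmatrix}\in\mathbb T,\qquad\text{and so}\qquad\operatorname{Re}(\varepsilon^2q)=\operatorname{Re}\varepsilon .$$
Let $f\in\mathcal C(\mathbb T)$ have gradient $F$. As $\varepsilon\to0$,
$$f(D_\varepsilon)=\operatorname{Re}\big(q\,g(\varepsilon)\big)+O(1),\qquad g(\varepsilon)=\bar F_{12}+\varepsilon(\bar F_{22}-\bar F_{11})-\varepsilon^2\bar F_{21}.$$

Suppose that $F_{12}\ne0$. Let $\kappa$ be real with $|\kappa|\to\infty$, and fix its sign so that $\bar F_{12}/\kappa$ is not a negative real number. The equation $g(\varepsilon)=\kappa\varepsilon^2$ has two roots in $\mathbb F$, namely
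$$\varepsilon=\pm(\bar F_{12}/\kappa)^{1/2}+O(1/|\kappa|).$$
At either root, $f(D_\varepsilon)=\kappa\operatorname{Re}\varepsilon+O(1)$. For one choice of sign this tends to $-\infty$, a contradiction.

So $F_{12}=0$ for all $f\in\mathcal C(\mathbb T)$. Hence $\mathbb Fe_1e_2^*\subseteq\mathbb T$ and $\mathbb Fab^*\subseteq\mathbb S$, which proves the lemma. ∎

*Proof of necessity in Theorem 3(1).* We use induction on $n+m$. Thin classes need no argument, so let $n,m\ge2$ and translate so that $0\in\mathbb S$.

Call a pair of subspaces $\mathcal X\subseteq\mathbb F^m$, $\mathcal Y\subseteq\mathbb F^n$ *reducing* if it is neither $(\{0\},\{0\})$ nor $(\mathbb F^m,\mathbb F^n)$, and

- $\Delta\mathcal X\subseteq\mathcal Y$ for all $\Delta\in\mathbb S$;
- $\mathbb S+\mathbb Fab^*=\mathbb S$ for all $a\in\mathcal Y$ and $b\perp\mathcal X$.

Suppose that a reducing pair exists. In adapted bases, the members of $\mathbb S$ are block upper triangular, and the $(1,2)$ block is free. Decoupling at $\left(\begin{bmatrix}I\\0\end{bmatrix},\begin{bmatrix}0\\I\end{bmatrix}\right)$ shows that the two diagonal blocks vary independently. Thus $\mathbb S$ is a triangular sum of two smaller relatively open convex classes. They decouple by Lemma 5, and the induction hypothesis applies.

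It remains to find a reducing pair or to apply Theorem 4.

*Case 1: there are $x,z\neq0$ with $z^*\Delta x=0$ on $\mathbb S$.* Put $\mathcal Y=\operatorname{span}\mathbb Sx$ and $\mathcal X=\{x':\mathbb Sx'\subseteq\mathcal Y\}$. Then $x\in\mathcal X$ and $z\perp\mathcal Y$. The space $\mathcal X^\perp$ is spanned by the vectors $b\in\mathbb S^*z'$ with $z'\perp\mathcal Y$. Lemma 9, for the pair $x,z'$, applies to each such $b$ and each $a\in\mathbb Sx$. So $(\mathcal X,\mathcal Y)$ is reducing.

*Case 2: Case 1 fails, and $\mathbb S+\mathbb Fab^*=\mathbb S$ for some $a,b\ne0$.* Every gradient $F$ from $\mathcal C(\mathbb S)$ satisfies $a^*Fb=0$. If always $Fb=0$, then $(b^\perp,\mathbb F^n)$ is reducing. If always $a^*F=0$, then $(\{0\},\mathbb Fa)$ is reducing.

Otherwise, Lemma 3(1) gives members of $\mathcal C(\mathbb S)$ with nonzero gradients $z_1x_1^*$ and $z_2x_2^*$ such that $x_1^*b\ne0$ and $a^*z_2\ne0$. Then $a^*z_1=0$ and $x_2^*b=0$. Let $f$ be the sum of these two members. For $\xi\in\mathbb F$, its gradient is
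$$z_1x^*+zx_2^*,\qquad x=x_1+\xi x_2,\quad z=z_2-\bar\xi z_1.$$
Split $f=f_1+f_2$ at $(x,z)$. The gradient of $f_1$ has the form $(z_1+\mu z)x^*$. Since $a^*(z_1+\mu z)x^*b=0$, we get $\mu=0$.

For fixed $\Delta\in\mathbb S$, the inequalities $0\le f_1\le f$ on $\mathbb S$ bound
$$f_1(\Delta)-f_1(0)=\operatorname{Re}z_1^*\Delta(x_1+\xi x_2)$$
independently of $\xi$. Hence $z_1^*\Delta x_2=0$ on $\mathbb S$. This is Case 1, a contradiction.

*Case 3: Case 1 fails, and $\mathbb S$ has no rank-one line.* We claim that $\mathbb S$ is open. If not, a nonzero real linear function vanishes on $\mathbb S$. Its summands in Lemma 3(1) also vanish on $\mathbb S$. So $\operatorname{Re}z^*\Delta x=0$ on $\mathbb S$ for some $x,z\ne0$. Over $\mathbb R$, this is Case 1.

Over $\mathbb C$, the set $\mathbb Sx$ spans $\mathbb C^n$ because Case 1 fails. It is thus a neighbourhood of $0$ in a real subspace of dimension at least two, on which $a\mapsto z^*a$ takes only imaginary values. So it contains some $a\ne0$ with $z^*a=0$. Likewise, $\mathbb S^*z$ contains some $b\ne0$ with $x^*b=0$. Lemma 9 now produces a rank-one line, a contradiction.

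Hence $\mathbb S$ is open, and Theorem 4 completes the proof. ∎

For open classes we obtain a converse of the projection lemma.

**Corollary 1.** *An open convex class decouples if and only if it has the form (5), or the form $\{\Delta:\Delta x_0\in K\}$ or $\{\Delta:\Delta^*z_0\in K\}$ with $K$ open and convex.*

*Proof.* In an open triangular sum, every block below the diagonal has no rows or no columns. So at most one summand has $n_j,m_j\ge1$, and all entries outside that block are free. A thin summand constrains one column or one row. A summand $\mathbb B_r$ gives (5). These forms are preserved by equivalence. The converse follows from Lemma 5. ∎

### 5.2. Closed classes

*Proof of necessity in Theorem 3(2).* By Lemma 1(3) and Theorem 3(1), $\mathbb S$ is equivalent to a triangular sum of thin closed convex classes and classes $\overline{\mathbb B_r(n_j,m_j)}$ with $n_j,m_j\ge2$. Each summand decouples, and we must exclude $r\ge1$. Passing to the leading $2\times2$ slice, it suffices to treat $n_j=m_j=2$. The closure is defined by (4) with $\succeq$ in place of $\succ$.

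For $r=2$, take $X=Z=e_1$, $\Delta_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $\Delta_2=0$. A solution of (2) has the form $\begin{bmatrix}0&0\\1&*\end{bmatrix}$, and it is not dissipative.

For $r=1$, take $X=Z=e_2$, $\Delta_1=\begin{bmatrix}1&1\\1&1\end{bmatrix}$ and $\Delta_2=\operatorname{diag}(0,1)$. Both matrices lie in the class. A solution of (2) has the form $\begin{bmatrix}*&1\\0&1\end{bmatrix}$. For the corresponding matrix in (4), the vector $(0,1,-1)^T$ is isotropic but not in the kernel. So that matrix is not semidefinite. ∎

**Remark 3.** For $n\ge 2$, the strictly dissipative matrices decouple and the dissipative matrices do not. An additional condition, such as the kernel inclusion in [2, Section 5], is therefore unavoidable for the closed class.

### 5.3. Vector data

**Theorem 5.** *An open convex class $\mathbb S$ decouples for all vector data if and only if there is an open convex decoupling class $\widehat{\mathbb S}\supseteq\mathbb S$ in which exactly the same systems $\Delta x=y$, $\Delta^*z=w$ are solvable.*

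*Proof.* Sufficiency is clear, since one-sided problems are obtained by taking $x=y=0$ or $z=w=0$.

For necessity, let $\mathcal C_1$ be the convex cone generated by the members of $\mathcal C(\mathbb S)$ of rank at most one. Fix $\Delta_0\in\mathbb S$. Since $\mathbb S$ is open, the generators with $f(\Delta_0)=1$ form a compact set, so $\mathcal C_1$ is closed. Let $\widehat{\mathbb S}$ be the interior of the set on which all members of $\mathcal C_1$ are nonnegative. By separation, $\mathcal C(\widehat{\mathbb S})=\mathcal C_1$. We verify the condition of Lemma 2 for this cone.

Consider two generators whose gradients satisfy $G_1b\ne0$ and $G_2b\ne0$ for a given vector $b$. If $G_1+G_2$ has rank at most one, merge them. Otherwise write $G_1+G_2=ux^*+zv^*$ with $x\perp b$, and split their sum at the vector pair $(x,z)$. In both cases we get at most two generators with the same sum, of which at most one has a gradient that is nonzero on $b$. The new gradients vanish on $\ker G_1\cap\ker G_2$.

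Now let $f\in\mathcal C_1$ have gradient $F=UX^*+ZV^*$, and let $b_1,\dots,b_k$ be a basis of $\ker X^*$. Write $f$ as a sum of generators. Repeat the above move until at most one gradient $G$ has $Gb_1\ne0$. If there is one, then $Gb_1=Fb_1\in\operatorname{range}Z$, so $G$ has the form $ZV'^*$. Set this term aside.

The remaining gradients vanish on $b_1$, and their sum still has the form $UX^*+ZV^*$. Continue with $b_2,\dots,b_k$. The gradients left at the end vanish on $\ker X^*$. This gives the required splitting, so $\widehat{\mathbb S}$ decouples.

The cones $\mathcal C(\mathbb S)$ and $\mathcal C(\widehat{\mathbb S})$ have the same members of rank at most one. Hence $\mathbb Sx=\widehat{\mathbb S}x$ and $\mathbb S^*z=\widehat{\mathbb S}^*z$ for all $x,z$. Both classes decouple for vectors, so they solve the same two-sided vector problems. ∎

**Remark 4.** The passage to $\widehat{\mathbb S}$ is needed. A strict contraction $\Delta$ with $\Delta x=y$ and $\Delta^*z=w$ may be replaced by $\Delta\Pi$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}\{x,w\}$. So the strict contractions of trace norm less than $2$ decouple for vectors. For $n,m\ge3$ they form a proper subset of $\widehat{\mathbb S}=\mathbb B_0(n,m)$.

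## 6. Minimal norm mappings, cones and numerical ranges

For a norm $\nu$ on $\mathbb F^{n,m}$ and data for which (1) is solvable, consider the identity
$$\min_{\Delta X=Y,\ \Delta^*Z=W}\nu(\Delta)=\max\Big\{\min_{\Delta X=Y}\nu(\Delta),\ \min_{\Delta^*Z=W}\nu(\Delta)\Big\}.\tag{10}$$

**Corollary 2.** *Let $n,m\ge2$. The identity (10) holds for all solvable data if and only if $\nu(\Delta)=\|A\Delta B\|$ for some invertible $A,B$. It holds for all solvable vector data if and only if $\nu$ has the same minima as one such norm on all vector problems.*

*Proof.* By homogeneity, (10) says that the open unit ball of $\nu$ decouples. This ball is bounded, whereas $\mathbb B_r$ is unbounded for $r\ge1$. By Theorem 4 it is equivalent to $\mathbb B_0$. Symmetry about the origin removes the translation.

For vector data, apply the same argument to the class $\widehat{\mathbb S}$ constructed in Theorem 5, which is again bounded and symmetric. The converses follow from Theorem 2. ∎

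The dissipative structure is singled out in two ways.

**Corollary 3.** *Let $n,m\ge2$.*

1. *An open convex cone in $\mathbb F^{n,m}$ with no rank-one line decouples if and only if $n=m$ and it equals $A\,\mathbb B_n(n,n)\,B$ for some invertible $A,B$.*
2. *Let $\Omega\subsetneq\mathbb C$ be nonempty, open and convex. The class of matrices in $\mathbb C^{n,n}$ with numerical range in $\Omega$ decouples for vector data if and only if $\Omega$ is a half-plane.*

*Proof.* Sufficiency in both parts follows from Lemma 5.

For part 1, observe from (4) that every recession direction of $\mathbb B_r$ vanishes outside the block $\Delta_{11}$. An open convex cone is the interior of its recession cone. Theorem 4 therefore forces $r=n=m$, and passing to recession cones removes the translation.

For part 2, call the class $\mathbb S$ and translate so that $0\in\Omega$. The class is open and convex, and it has no rank-one line because $\Omega\ne\mathbb C$. Since $\widehat{\mathbb S}x=\mathbb Sx$ for all $x$, every member of $\widehat{\mathbb S}$ has numerical range in $\Omega$. So $\mathbb S=\widehat{\mathbb S}$ decouples.

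In the proof of Theorem 4, the functions $\gamma$ and $\rho$ are now invariant under $(u,b)\mapsto(Uu,Ub)$ for unitary $U$. Hence $C$ is scalar. So are $M$ and $Q$, because the unitary matrices with a nonzero fixed vector generate the unitary group. Thus $Q,N,R$ in (6) are scalar, and $\Omega$ is the set of $\omega$ with $\omega I\in\mathbb S$.

If $R=0$, then $\Omega$ is a half-plane. Otherwise $\mathbb S=\{\Delta:\|\Delta-cI\|<\varrho\}$, and $\Omega$ is the disc with centre $c$ and radius $\varrho$. But $cI+\frac32\varrho\,e_1e_2^*$ has numerical range in this disc and lies outside that ball, a contradiction. ∎
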